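# Nonlinear Solution of Inverse Problems Whose Symbol Vanishes on a Light Cone

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho's theorem on the wavelet-vaguelette decomposition (WVD) gives minimax rates over Besov balls for operators that damp all features of a given scale about equally. We extend these rates to a class of operators that do not. They act on compactly supported objects in $\mathbb R^d$, $d\ge3$, and have order $-\alpha\le0$. Their symbol vanishes to order $\beta\ge0$ on a light cone, that is, a quadratic cone of Lorentz signature. Dipole inversion is an example.

The noise is white, of level $\epsilon$, and the loss is squared $L^2$ error. For every ball of $B^\sigma_{p,q}$ with $s=\sigma-d(1/p-1/2)_+>0$, we prove that the minimax risk is $\epsilon^{2r+o(1)}$, where
$$r=\min\Big\{\frac{s}{s+\alpha},\ \frac{s+\sigma}{s+\sigma+2\alpha+2\beta},\ \frac{\sigma}{\sigma+\alpha+(\beta-1/2)_++d/2}\Big\}.$$
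When the first or second term is strictly the smallest, the exact order is $(\epsilon^2\log(1/\epsilon))^r$. One estimator attains these rates without knowing the ball. Linear estimators are polynomially slower whenever $p<2$. If $\beta>1/2$ and $p<2$, so is coordinatewise wavelet shrinkage below an explicit smoothness threshold. The proof rests on an uncertainty principle for the cone, derived from decoupling, bilinear restriction and the multilinear Kakeya theorem.

**Keywords.** Wavelet-Vaguelette Decomposition, Non-Elliptic Operators, Light Cone, Besov Spaces, Minimax Estimation, Adaptation, Decoupling.

## 1 Introduction

Let $f$ be an unknown function supported in a cube $Q\subset\mathbb R^d$. The data are
$$Y(du)=(Kf)(u)\,du+\epsilon W(du),\qquad u\in\mathcal U,\tag{1}$$
where $K$ is a known linear operator and $W$ is white noise. We ask how well $f$ can be recovered in $L^2$ when it lies in a ball of the Besov space $B^\sigma_{p,q}$. Throughout,
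$$\nu=(1/p-1/2)_+,\qquad s=\sigma-d\nu>0 .$$

### 1.1 The WVD Paradigm

An operator has a WVD if it sends the wavelets of level $j$ to $2^{-j\alpha}$ times a nearly orthonormal system, whose dual system is also nearly orthonormal. For such operators, and $\sigma>(2\alpha+d)\nu$, Theorem 4 of Donoho [8] makes three assertions.

- The minimax risk has order $\epsilon^{2r}$ with $r=\sigma/(\sigma+\alpha+d/2)$.
- Thresholding the empirical wavelet coefficients attains this order.
- Linear estimators do not attain it when $p<2$.

Johnstone and Paul [17] found exact adaptive rates in the one-dimensional WVD model, including the sparse zone, where the exponent is $s/(s+\alpha)$, and the boundary between the zones. Cohen, Hoffmann and Reiss [7] replaced the WVD by an ellipticity condition. Candès and Donoho [2] replaced wavelets by curvelets to treat objects with edges.

### 1.2 Limitations of the WVD

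In all of this work the damping depends on scale alone. Homogeneity under dilation does not guarantee that. The dipole operator of magnetic susceptibility imaging [6] has the homogeneous symbol $1/3-\xi_3^2/|\xi|^2$, which vanishes on a cone. It has no WVD in the usual bases (Section 7).

Vanishing or nearly vanishing symbols have been studied in other settings. Kalifa and Mallat [19] treat filters that vanish at the highest frequencies. The periodic boxcar is treated by Johnstone and Raimondo [18] over ellipsoids and hyperrectangles, and by wavelet thresholding in [16]. We know of no earlier determination of Besov minimax rates for a symbol that vanishes on a curved cone.

### 1.3 Sparse Objects and Planks

Frequencies near the cone are badly measured. As Donoho and Stark [9] observed, a sparse object can still be recovered if it cannot hide its energy in the bad frequencies.

Some sparse objects do hide there. One is the Knapp example of restriction theory: a wave of frequency $N$ carried by a *plank* of dimensions
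$$N^{-1}\times N^{-1/2}\times\cdots\times N^{-1/2}\times1 .$$
The statistical difficulty depends on how many planks can be superposed while the sum stays concentrated on a small set. Theorem 1 bounds that number.

### 1.4 Optimality of Plank Shrinkage

At each scale, our estimator selects the sparsest function whose residual looks like noise when tested against small sets and against planks. Theorem 2 settles the counterpart of each of Donoho's assertions for operators that degenerate on a light cone.

- It gives the minimax exponent whenever $s>0$. There are three zones, in which the hardest objects are a single spike, a single plank, and a dense sum of waves. The plank zone has no analogue under a WVD.
- It shows that plank shrinkage attains this exponent adaptively, and that coordinatewise wavelet shrinkage can fail to attain it.
- It gives the linear minimax exponent for $p\le2$.

We obtain the risk up to constants inside the spike and plank zones. We also do so in the analogue of Donoho's range, if $\beta\ne1/2$ and $p<\infty$. Elsewhere a factor $\epsilon^{o(1)}$ is left undetermined. At $\beta=0$ the exponents reduce to those of the WVD theory.

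### 1.5 Contents

Section 2 describes the operators and Section 3 proves the uncertainty principle. Section 4 defines the estimator and states the main result, which is proved in Sections 5–8.

Constants in $\lesssim$ and $\asymp$ may depend on $K$, $Q$, the Besov ball and a small parameter $\eta>0$. They never depend on $\epsilon$ or on the scales. We write $L=\log(1/\epsilon)$ and $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. The *spectrum* of $f$ is the set that carries $\hat f$.

## 2 Operators of Cone Type

Let $d\ge3$, let $\Gamma$ be the zero set of a quadratic form of signature $(d-1,1)$, and put $D(\xi)=\operatorname{dist}(\xi,\Gamma)$.

**Definition 1.** *Let $\alpha,\beta\ge0$. A linear map $K:L^2(Q)\to L^2(\mathcal U)$ is of cone type $(\alpha,\beta)$ if*
$$\|Kf\|^2\asymp\int(1+|\xi|)^{-2\alpha}\big(D(\xi)/|\xi|\big)^{2\beta}|\hat f(\xi)|^2d\xi,\qquad f\in L^2(Q).\tag{2}$$

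### 2.1 Weak Invertibility

Compact support blurs the zeros of the symbol at unit scale. Put
$$w(\xi)=(1+|\xi|)^{-2\alpha-2\beta}(1+D(\xi))^{2\beta},\qquad \|f\|_w^2=\int w|\hat f|^2 .$$
This weight is even, and
$$w(\xi)\le w(\zeta)(1+|\xi-\zeta|)^{2\alpha+4\beta}.\tag{3}$$

**Lemma 1.** *For $f\in L^2(Q)$ we have $\|Kf\|\asymp\|f\|_w$ and $w(\xi)|\hat f(\xi)|^2\lesssim\|f\|_w^2$.*

*Proof.* Write $\hat f=\hat f*\hat\chi$, where $\chi\in C_c^\infty$ equals one on $Q$. By Cauchy–Schwarz and (3),
$$w(\xi)|\hat f(\xi)|^2\lesssim\int w(\zeta)|\hat f(\zeta)|^2(1+|\xi-\zeta|)^{-d-1}d\zeta .$$
This gives the second claim. The set $\{D\le c\}$ meets each unit ball in measure $O(c)$. Integrating the display over this set shows that it carries at most half of $\|f\|_w^2$ when $c$ is small. Off this set, $w$ is comparable to the weight in (2). That weight is $\lesssim w$ everywhere. ∎

We extend $K$ to complex functions by linearity. By Lemma 1, the functional $Kf\mapsto\hat f(\xi)$ has a representer $\gamma_\xi$ in the closure of the range of $K$. Applying it to the data gives
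$$y(\xi)=\hat f(\xi)+\epsilon z(\xi),$$
where $z$ is a centered Gaussian field. By duality, for compactly supported $a\in L^2$,
$$E|z(\xi)|^2\lesssim\frac1{w(\xi)},\qquad E\Big|\int a z\Big|^2\lesssim\int\frac{|a|^2}{w}.\tag{4}$$
Since $\nabla\hat f=\hat f*\nabla\hat\chi$, the map $\xi\mapsto\gamma_\xi$ is locally Lipschitz. We may therefore take $z$ continuous.

### 2.2 Examples

*Dipole inversion.* The multiplier $1/3-\xi_3^2/|\xi|^2$, with the field observed on $\mathbb R^3$, has type $(0,1)$.

*Radon transform with uneven exposure.* Observe the integrals of $f$ over hyperplanes, and give the normal direction $\omega$ an exposure comparable to $D(\omega)^{2\beta}$. By the projection-slice theorem,
$$\|Kf\|^2\asymp\int|\xi|^{1-d}(D(\xi)/|\xi|)^{2\beta}|\hat f|^2 .$$
The part $|\xi|\le1$ is $\lesssim\|f\|_w^2$ by the pointwise bound in Lemma 1. So the type is $((d-1)/2,\beta)$.

### 2.3 Coordinates and Rescaling

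An affine change of variables alters only constants. We may thus assume $Q\supset[-3,3]^d$ and
$$\Gamma=\{2\xi_1\xi_d=|\xi'|^2\},\qquad \xi=(\xi_1,\xi',\xi_d)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R .$$
For $\xi_d\neq0$ put $v(\xi)=\xi'/\xi_d$ and $h(\xi)=\xi_1-|\xi'|^2/(2\xi_d)$. The cone is $\{h=0\}$, its normal is $\mathbf n(v)=(1,-v,|v|^2/2)$, and $D\le|h|$.

Let $I=[-1/2,1/2)^{d-2}$. *Dyadic cubes* are those obtained from $I$ by repeated bisection. For a dyadic cube $\tau$ with center $v_0$ and side $\ell$, define
$$U_\tau\xi=\big(\ell^{-2}\,\mathbf n(v_0)\cdot\xi,\ \ell^{-1}(\xi'-v_0\xi_d),\ \xi_d\big).$$
This linear map has determinant $\ell^{-d}$. It sends $(v,h,\xi_d)$ to $((v-v_0)/\ell,\,h/\ell^2,\,\xi_d)$. The spectrum of $g\circ U_\tau^T$ is the image under $U_\tau$ of the spectrum of $g$.

Put $|x|_\tau=|U_\tau^{-T}x|$. The unit ball of this norm is the plank dual to $\tau$. We have
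$$|x|_\theta\lesssim|x|_\tau\lesssim|x|\quad(\theta\subset\tau),\qquad |\mathbf n(v)|_\tau\lesssim\ell^2\quad(v\in\tau).\tag{5}$$
The first holds because $U_\tau U_\theta^{-1}=U_{\theta'}^{-1}$ for a dyadic cube $\theta'$, and these inverses are uniformly bounded. The second holds because $U_\tau^{-T}\mathbf n(v)=\ell^2\,\mathbf n((v-v_0)/\ell)$.

## 3 An Uncertainty Principle for the Cone

Let $R$ be a power of $4$, and let $g\in L^2(\mathbb R^d)$ have spectrum in
$$\mathcal N_R=\{\xi:\ 1/4\le\xi_d\le4,\ v(\xi)\in I,\ |h(\xi)|\le1/R\}.$$
Define $g_\tau$ by $\hat g_\tau=\hat g\,1_{\{v\in\tau\}}$. In this section $\theta$ denotes a dyadic cube of side $R^{-1/2}$. The quantity
$$b(g)=R^{d/4}\max_\theta\|g_\theta\|_\infty$$
plays the role of the largest coefficient of $g$ on a unit-norm plank. The spectrum of $g_\theta$ has measure $O(R^{-d/2})$, so $b(g)\lesssim\|g\|_2$.

**Theorem 1.** *Let $\eta>0$, $z>0$ and $0<\delta<1$. If $E\subset\mathbb R^d$ has measure at most $zR^{d/2}$, then*
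$$\|g\|_{L^2(E)}\le\delta\|g\|_2+C_\eta\,\delta^{-d^2}(1+z)^\eta z^{(d-1)/d}\,b(g).$$

Informally, a wave concentrated on the volume of $z$ planks consists of at most about $z^{2(d-1)/d}$ planks. The loss is a small power of $z$ and not of $R$. This is what lets us find the exact logarithm in the plank zone.

### 3.1 Three Known Results

Put $u=2d/(d-2)$. We quote three theorems in the present coordinates.

**Decoupling** (Bourgain and Demeter [1, Theorem 1.2]). *Let $\tau$ range over the dyadic cubes of side $1/\Lambda$. Suppose the spectrum of $G_\tau$ lies within distance $\Lambda^{-2}$ of $\mathcal N_{\Lambda^2}\cap\{v\in\tau\}$. Then*
$$\Big\|\sum G_\tau\Big\|_u^u\le C_\eta\Lambda^\eta\Big(\sum\|G_\tau\|_u^2\Big)^{u/2}.\tag{6}$$

**Bilinear restriction** (Wolff [26]; see also Tao [23]). *Fix two cubes of $\mathbb R^{d-2}$ at positive distance. Suppose $G$ and $G'$ have spectra in $\{1/4\le\xi_d\le4,\ |h|\le1/H\}$, with $v$ in the first and second cube respectively. Then*
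$$\|GG'\|_{(d+1)/(d-1)}\lesssim H^{-1}\|G\|_2\|G'\|_2 .\tag{7}$$
The published statement concerns $L^2$ densities on the cone and holds for every exponent above $(d+2)/d$. To get (7), integrate it over the translated cones $\{h=\text{const}\}$ and use Cauchy–Schwarz.

**Multilinear Kakeya** (Guth [13], in the form of Carbery and Valdimarsson [5, Theorem 1]). *Let $T$ range over a family of unit neighborhoods of lines, with unit directions $e_T$ and weights $a_T\ge0$. Then*
$$\int\Big(\sum_{T_1,\dots,T_d}|\det(e_{T_1},\dots,e_{T_d})|\prod_{i=1}^d a_{T_i}1_{T_i}(x)\Big)^{1/(d-1)}dx\lesssim\Big(\sum_Ta_T\Big)^{d/(d-1)}.\tag{8}$$

### 3.2 The Energy Density

Normalize $\|g\|_2=1$ and write $b=b(g)$. Let $\Lambda$ be a large power of $2$, to be fixed in Lemma 2. Let $m_\theta$ be the probability density proportional to $(1+\Lambda^{-2}|x|_\theta)^{-d-1}$, and put
$$\rho_\theta=|g_\theta|^2*m_\theta,\qquad\rho_\tau=\sum_{\theta\subset\tau}\rho_\theta,\qquad\rho=\rho_I .$$
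Then $\int\rho=1$ and $\rho_\theta\le R^{-d/2}b^2$. Also
$$\rho_\theta(x)\le\rho_\theta(y)(1+\Lambda^{-2}|x-y|_\theta)^{d+1},\qquad |g_\theta|^2\le C_\Lambda\rho_\theta .\tag{9}$$
The first bound is inherited from $m_\theta$. For the second, $g_\theta\circ U_\theta^T$ has spectrum in a fixed ball, so it equals its convolution with a fixed Schwartz function. Now apply Cauchy–Schwarz.

The next lemma is a weighted form of the refined decoupling of Guth, Iosevich, Ou and Wang [14]; see [10] for planks in $\mathbb R^3$. Its use for weighted $L^2$ bounds follows Carbery, Iliopoulou and Wang [4]. Cubes with $g_\tau=0$ are omitted.

**Lemma 2.** *Given $\eta>0$, one can fix $\Lambda$ so that every dyadic cube $\tau$ of side $(H/R)^{1/2}$, $1\le H\le R$, satisfies*
$$\mathcal I_\tau:=\int|g_\tau|^u\rho_\tau^{1-u/2}\le C_\eta H^\eta\|g_\tau\|_2^2 .$$

*Proof.* Divide $\tau$ into dyadic cubes $\tau'$ that are smaller by a factor $\Lambda'\le\Lambda$ and have side at least $R^{-1/2}$. Change variables by $U_\tau^T$. By (5) and (9), each of $\rho_\tau$ and $\rho_{\tau'}$ now changes by at most a factor $C(1+|x-y|/\Lambda'^2)^{d+1}$ between $x$ and $y$.

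Fix a Schwartz function $\phi$ with spectrum in the unit ball and $|\phi|\ge1$ on the unit ball. Put $\phi_y(x)=\Lambda'^{-2d/u}\phi((x-y)/\Lambda'^2)$. With constants independent of $\Lambda$,
$$\begin{aligned}
\mathcal I_\tau&\lesssim\int\rho_\tau(y)^{1-u/2}\|\phi_yg_\tau\|_u^u\,dy\\
&\lesssim\Lambda^\eta\int\rho_\tau(y)^{1-u/2}\Big(\sum_{\tau'}\|\phi_yg_{\tau'}\|_u^2\Big)^{u/2}dy\\
&\le\Lambda^\eta\int\sum_{\tau'}\rho_{\tau'}(y)^{1-u/2}\|\phi_yg_{\tau'}\|_u^u\,dy\ \lesssim\ \Lambda^\eta\sum_{\tau'}\mathcal I_{\tau'} .
\end{aligned}$$
The first and last steps use the slow variation just noted. The second is (6). The third is Hölder's inequality together with $\rho_\tau=\sum\rho_{\tau'}$.

Fix $\Lambda$ so large that the whole factor is at most $\Lambda^{2\eta}$. After at most $1+\log H/(2\log\Lambda)$ such steps we reach the cubes $\theta$, at total cost $\Lambda^{2\eta}H^\eta$. Finally $\mathcal I_\theta\lesssim\|g_\theta\|_2^2$ by (9). ∎

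### 3.3 Overlap of Planks

The following lemma combines Oberlin's convex-set condition [21] with a determinant bound of the kind studied by Gressman [11].

**Lemma 3.** *Let $v_1,\dots,v_d$ be independent, with a common density on $I$ bounded by $B$. Then*
$$\Delta:=E|\det(\mathbf n(v_1),\dots,\mathbf n(v_d))|\gtrsim B^{-d/(d-2)} .$$

*Proof.* We first show that a convex body $V\subset\mathbb R^{d-1}$ satisfies
$$|\{v:(-v,|v|^2/2)\in V\}|\lesssim|V|^{(d-2)/d}.\tag{10}$$
On this paraboloid $dv=\kappa^{1/d}dS$, where $\kappa$ is the Gauss curvature. This measure is invariant under volume-preserving affine maps. By John's theorem, such a map puts $V$ in a ball of radius $O(|V|^{1/(d-1)})$. The part of a convex hypersurface in this ball has area $O(|V|^{(d-2)/(d-1)})$ and total curvature $O(1)$. Hölder's inequality gives (10).

Now draw one more point $v_0$, and let $\Delta_i$ be the absolute determinant that omits $v_i$. By symmetry, $\Delta_0$ is the largest with probability at least $1/(d+1)$. By Markov's inequality, the event
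$$0<\Delta_0=\max_i\Delta_i\le2(d+1)\Delta$$
has probability at least $1/(2d+2)$. Fix $v_1,\dots,v_d$ so that its conditional probability is at least as large.

On this event, Cramer's rule puts $\mathbf n(v_0)$ in $\{\sum_{i\ge1}c_i\mathbf n(v_i):|c_i|\le1\}$. This parallelepiped has volume $O(\Delta)$ and contains $0$, so its slice $\{x_1=1\}$ has $(d-1)$-volume $O(\Delta)$. By (10), $1\lesssim B\Delta^{(d-2)/d}$. ∎

We insert this in (8). Gressman [12] uses Kakeya-type inequalities in a similar way to bound Radon-like operators.

**Lemma 4.** $\ \|\rho\|_{d/(d-2)}\lesssim R^{-1}b^{2/(d-1)}$.

*Proof.* Put $\Phi(x,v)=R^{(d-2)/2}\rho_\theta(x)$ for $v\in\theta$. Then $\int_I\Phi(x,v)\,dv=\rho(x)$ and $\Phi\le b^2/R$.

For fixed $v$, cover $\mathbb R^d$ with boundedly overlapping unit tubes $T$ parallel to $\mathbf n(v)$. By (5) and (9), $\Phi(\cdot,v)$ is comparable to a constant on each segment of $T$ of length $R$. Hence the weights $a_T=\sup_T\Phi(\cdot,v)$ satisfy
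$$\Phi(\cdot,v)\le\sum_Ta_T1_T,\qquad\sum_Ta_T\lesssim R^{-1}\int\Phi(x,v)\,dx .$$
Apply (8) to Riemann sums in $v$ and use Fatou's lemma. This gives
$$\int\Big(\int_{I^d}|\det(\mathbf n(v_1),\dots,\mathbf n(v_d))|\prod_i\Phi(x,v_i)\,dv_i\Big)^{1/(d-1)}dx\lesssim R^{-d/(d-1)} .$$
By Lemma 3, applied to the density $\Phi(x,\cdot)/\rho(x)$, the inner integral is $\gtrsim\rho^d(R\rho/b^2)^{d/(d-2)}$. Therefore
$$\int\rho^{d/(d-2)}\lesssim R^{-d/(d-1)}(b^2/R)^{d/((d-1)(d-2))}.$$
Raising this to the power $(d-2)/d$ proves the lemma. ∎

### 3.4 Proof of Theorem 1

Let $H$ be a power of $4$ and put $\ell_0=\min\{1,(H/R)^{1/2}\}$. We use a Whitney decomposition as in [24]. For dyadic cubes of equal side, write $\tau\sim\tau'$ if their closures are disjoint but the closures of their parents meet. Then
$$|g|^2\le\sum_{\ell\ge\ell_0}\ \sum_{\tau\sim\tau'\text{ of side }\ell}|g_\tau g_{\tau'}|+C\sum_{\tau\text{ of side }\ell_0}|g_\tau|^2 .$$

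For a pair $\tau\sim\tau'$, change variables by $U_\tau^T$. The pair becomes one of finitely many separated pairs. The thickness becomes $1/(R\ell^2)$, and $E$ becomes a set of measure at most $z(R\ell^2)^{d/2}$. Hölder's inequality and (7) give
$$\int_E|g_\tau g_{\tau'}|\lesssim\Big(\frac{z^2}{R\ell^2}\Big)^{1/(d+1)}\|g_\tau\|_2\|g_{\tau'}\|_2 .$$
Each cube has boundedly many partners. So the first sum contributes $O((z^2/H)^{1/(d+1)})$ to $\int_E|g|^2$. It is empty if $H\ge R$.

For the second sum, Lemma 4 gives $\int_E\rho\lesssim z^{2/d}b^{2/(d-1)}$. By Hölder's inequality and Lemma 2, with a small parameter $\eta'$,
$$\sum_\tau\int_E|g_\tau|^2\le\Big(\sum_\tau\mathcal I_\tau\Big)^{2/u}\Big(\int_E\rho\Big)^{2/d}\lesssim H^{\eta'}\big(z^{(d-1)/d}b\big)^{4/(d(d-1))}.$$

Choose $H\asymp(1+z)^2\delta^{-2(d+1)}$ so that the first contribution is at most $\delta^2/2$. If $\int_E|g|^2\le\delta^2$ we are done. Otherwise the second contribution exceeds $\delta^2/2$, and so
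$$\|g\|_{L^2(E)}\le1\lesssim(H^{\eta'}\delta^{-2})^{d(d-1)/4}z^{(d-1)/d}b .$$
For $\eta'$ small enough, the first factor on the right is $\lesssim\delta^{-d^2}(1+z)^\eta$. ∎

## 4 Inversion from Noisy Data

Fix a smooth radial partition of unity $\varphi_0(\xi)+\sum_{j\ge1}\varphi(2^{-j}\xi)=1$, with $\varphi$ supported in $\Omega=\{1/2\le|\xi|\le2\}$. Let $f_j$, $j\ge0$, be the corresponding pieces of $f$. The Besov ball is
$$\mathcal F=\big\{f\in L^2(Q):\ \|f\|_B:=\big\|(2^{j\sigma}\|f_j\|_p)_{j\ge0}\big\|_{\ell^q}\le C\big\}.$$
Using an equivalent wavelet norm would change only constants. The minimax risk in model (1) is
$$\mathcal R^*(\epsilon)=\inf_{\tilde f}\sup_{\mathcal F}E\|\tilde f-f\|^2_{L^2(Q)} .$$

### 4.1 Form of the Estimator

Fix $j\ge1$ and put $N=2^j$. Let $\mathcal E$ be the space of complex $L^2$ functions with spectrum in $\Omega$. Define the rescaled object $F_j\in\mathcal E$ and the rescaled data $X_j\in\mathcal E$ by
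$$\hat F_j(\xi)=N^{d/2}\varphi(\xi)\hat f(N\xi),\qquad\hat X_j(\xi)=N^{d/2}\varphi(\xi)\,y(N\xi).$$
Thus $f_j(x)=N^{d/2}F_j(Nx)$.

*Shells and sectors.* The orthogonal symmetries of $\Gamma$ act transitively on its rays. So, for a small $c_0>0$, we can split $\Omega\cap\{D\le c_0\}$ into finitely many pieces, each carried by such a symmetry into the region
$$1/4\le\xi_d\le4,\qquad v\in I,\qquad|h|\le D/c_0 .$$
Let $R$ range over the powers of $4$ in $[1,N]$. Put $\xi\in\Omega$ in the *shell* $S_R$ with the largest $R$ such that $D(\xi)\le c_0/R$, and in $S_1$ if there is none.

For $R>1$, cut $S_R$ into *sectors*, first by the pieces and then by the dyadic cubes of side $R^{-1/2}$ in the variable $v$. Treat $S_1$ as a single sector. Then
$$|S_R|\lesssim R^{-1},\qquad|\text{sector}|\lesssim R^{-d/2},\qquad w(N\xi)\asymp N^{-2\alpha}R^{-2\beta}\ \text{ on }S_R.\tag{11}$$
Write $P_S$ for the Fourier projection onto a set $S$, and $P_R=P_{S_R}$. Put $b_R(g)=R^{d/4}\max_S\|P_Sg\|_\infty$, where $S$ ranges over the sectors of $S_R$.

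*Sparsity.* Let $k$ range over $\{0,1,2,4,\dots,N^d\}$. For $k<N^d$ put
$$\|g\|_{(k)}=\sup_{|E|\le2k}\|g\|_{L^2(E)},\qquad T_k(g)=\inf_{|E|\le k}\|g\|_{L^2(E^c)} .$$
For $k=N^d$ put $\|g\|_{(k)}=\|g\|_2$ and $T_k(g)=0$. In every case,
$$\|G-F\|_2\le\|G-F\|_{(k)}+T_k(G)+T_k(F).\tag{12}$$

*The residual norm.* On $\mathcal E$ define
$$\|g\|_*=\max_R\max\Big\{\max_{k\ge1}\frac{\|P_Rg\|_{(k)}}{R^{\beta-1/2}\sqrt{k\log(eN^d/k)}},\ \frac{b_R(g)}{R^\beta\sqrt j}\Big\}.$$
Let $V_j(k)$ be the least nonnegative number such that
$$\|g\|_{(k)}\le\tfrac12\|g\|_2+V_j(k)\|g\|_*\qquad\text{for all }g\in\mathcal E.\tag{13}$$
It is finite and nondecreasing in $k$, and $V_j(0)=0$.

*The rule.* Put $t_j=A\epsilon N^\alpha$, where $A$ is a sufficiently large constant depending only on $K$ and $Q$. Define
$$J(G)=\min_k\{T_k(G)+t_jV_j(k)\}.$$
Let $F_j^\star$ minimize $J$, to within $\epsilon2^{-j}$, over
$$\{G\in\mathcal E:\|X_j-G\|_*\le t_j\}.$$
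Since $J$ is continuous, a measurable choice is obtained by searching a fixed countable dense set of residuals.

Let $f_0^\star$ be the inverse Fourier transform of $\varphi_0y$. The *plank shrinkage estimator* is
$$f^\star(x)=\operatorname{Re}\Big(f_0^\star(x)+\sum_{j\ge1}2^{jd/2}F_j^\star(2^jx)\Big).$$
It does not depend on $\sigma$, $p$, $q$ or $C$. The bounds of Section 6 show that the series converges in $L^2$ almost surely. Minimizing complexity under a constraint on the residual is an established device; see Nemirovski [20] and Candès and Tao [3].

### 4.2 Optimality of the Estimator

Let $\mathcal R^P(\epsilon)$ be the maximum risk of $f^\star$ over $\mathcal F$, and let $\mathcal R^L(\epsilon)$ be the minimax risk among linear estimators.

To compare with wavelet shrinkage, fix an orthonormal tensor-product basis $(\psi_\lambda)$ of compactly supported $C^M$ wavelets, with an integer $M>\sigma$. Let $\mathcal R^W(\epsilon)$ be the minimax risk among rules $\sum_\lambda\delta_\lambda(y_\lambda)\psi_\lambda$. Here $y_\lambda$ is any linear statistic that is unbiased for $\langle f,\psi_\lambda\rangle$ on $L^2(Q)$, and the functions $\delta_\lambda$ are arbitrary. This class contains the threshold rules of [8].

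Put $\bar\alpha=\alpha+(\beta-1/2)_+$ and
$$r_1=\frac{s}{s+\alpha},\qquad r_2=\frac{s+\sigma}{s+\sigma+2\alpha+2\beta},\qquad r_3=\frac{\sigma}{\sigma+\bar\alpha+d/2},\qquad r=\min_ir_i .$$

**Theorem 2.** *Let $d\ge3$ and let $K$ be of cone type $(\alpha,\beta)$. Let $0<p,q\le\infty$ and $s>0$. As $\epsilon\to0$, the following hold.*

*(a) Both $\mathcal R^*$ and $\mathcal R^P$ equal $\epsilon^{2r+o(1)}$.*

*(b) If $r_1$ or $r_2$ is strictly smaller than the other two exponents, then*
$$\mathcal R^*\asymp\mathcal R^P\asymp(\epsilon^2\log(1/\epsilon))^r .$$

*(c) If $\sigma>(2\bar\alpha+d)\nu$, $\beta\ne1/2$ and $p<\infty$, then $r=r_3$ and $\mathcal R^*\asymp\mathcal R^P\asymp\epsilon^{2r}$.*

*(d) If $\beta>1/2$ and $\sigma<(2\bar\alpha+d)\nu$, then*
$$\mathcal R^W\gtrsim\epsilon^{2r_W},\qquad r_W=\frac{s}{s+\bar\alpha}<r .$$

*(e) Let $p\le2$ and $\mu=\min(d\nu,1)/2$. Then $\mathcal R^L=\epsilon^{2r'+o(1)}$, where*
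$$r'=\min\Big\{\frac{s}{s+\alpha+d/2},\ \frac{s+\mu}{s+\mu+\alpha+\beta+(d-1)/2}\Big\}.$$
*If the two fractions differ, then $\mathcal R^L\asymp\epsilon^{2r'}$. If $p<2$, then $r'<r$.*

The comparisons in (c) and (d) are elementary. First, $r_3<r_W$ exactly when $\sigma>(2\bar\alpha+d)\nu$, and $r_W<r_3$ under the reverse inequality. Next, $r_1\ge r_W$, strictly if $\beta>1/2$. Finally $2(\alpha+\beta)<2\bar\alpha+d/2$, so $1/r_2-1$ is less than the mediant of $\bar\alpha/s$ and $(\bar\alpha+d/2)/\sigma$. Hence $r_2>\min(r_W,r_3)$.

### 4.3 Interpretation

The plank exponent $r_2$ is strictly the smallest exactly when $p<2$, $\beta>(d-1)/2$ and
$$\frac{\alpha}{2\beta}<\frac{s}{d\nu}<\frac{\alpha+\beta}{d-1}-\frac12 .$$

*Dipole inversion.* Here $r=\sigma/(\sigma+2)$ for every ball with $s>0$. For $p=1$ and $\sigma=7/4$, the minimax exponent is $7/15$. Wavelet shrinkage achieves at most $1/3$, and linear methods achieve $1/7$.

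*Radon transform.* Take $d=3$, $\beta=2$ and a ball of $B^2_{1,q}$. The minimax risk has exact order $(\epsilon^2L)^{5/17}$. Neither wavelet shrinkage nor a linear method can do better than order $(\epsilon^2)^{1/6}$.

## 5 Lower Bounds on Minimax Risk

Let $N$ be a large power of $4$, and let $M>\sigma$ be an integer. Since $\sigma>d(1/p-1)_+$, the Besov norm is characterized by differences of order $M$ [25, §2.5.12]. Together with Hölder's inequality this gives, for $\max(p,1)\le a\le\infty$,
$$\|f\|_B\lesssim N^\sigma|\operatorname{supp}f|^{1/p-1/a}\max_{|\gamma|\le M}N^{-|\gamma|}\|\partial^\gamma f\|_a .\tag{14}$$

### 5.1 Spikes and Planks

Let $p\le2$ and take $M>\sigma+\alpha+2\beta$. Put $\phi=\partial_d^M\phi_0$, where $\phi_0$ is a smooth probability density supported in a sufficiently small ball about $0$. For a dyadic cube $\theta$ of side $N^{-1/2}$, define the spike and the plank
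$$\phi_N(x)=N^{d/2}\phi(Nx),\qquad\phi_\theta(x)=N^{d/4}\phi(NU_\theta^{-T}x).$$
Both have the same $L^2$ norm as $\phi$. Their supports lie in the unit ball and have measures of order $N^{-d}$ and $N^{-d/2}$. We claim
$$\begin{aligned}
\|\phi_N\|_B&\lesssim N^{s},&\|K\phi_N\|&\lesssim N^{-\alpha},\\
\|\phi_\theta\|_B&\lesssim N^{(s+\sigma)/2},&\|K\phi_\theta\|&\lesssim N^{-\alpha-\beta}.
\end{aligned}\tag{15}$$

The Besov bounds follow from (14) with $a=\infty$. For the spike, use Lemma 1 and $w\le|\xi_d|^{-2\alpha}$. For the plank, $\hat\phi_\theta(\xi)=N^{-d/4}\hat\phi(\zeta)$ with $\zeta=U_\theta\xi/N$. Here $h(\zeta)=h(\xi)$ and $\zeta_d=\xi_d/N$, so
$$\|\phi_\theta\|_w^2\le N^{-2\alpha-2\beta}\int|\zeta_d|^{-2\alpha-2\beta}(1+|h(\zeta)|)^{2\beta}|\hat\phi(\zeta)|^2d\zeta .$$
The integral is finite because $\hat\phi$ contains the factor $\zeta_d^M$. The bounds (15) also hold for translates supported in $Q$.

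Put
$$(s_1,a_1)=(s,\alpha),\qquad(s_2,a_2)=\Big(\frac{s+\sigma}2,\alpha+\beta\Big),$$
so that $r_i=s_i/(s_i+a_i)$. For $i=1$ or $2$, choose $N^{s_i+a_i}\asymp(\epsilon^2L)^{-1/2}$. Take $H\asymp N$ disjoint translates in $Q$ of the spike or the plank, and multiply them by $cN^{-s_i}$.

If $c$ is small, these functions lie in $\mathcal F$ and satisfy $\|Kf\|^2/\epsilon^2\le\frac12\log H$. Let $\mathbb P_1,\dots,\mathbb P_H$ be the laws of the data, and let $\mathbb P_0$ be the law of pure noise. Each likelihood ratio has second moment at most $H^{1/2}$ under $\mathbb P_0$. By Cauchy–Schwarz, any guess $\tilde l$ obeys
$$\frac1H\sum_l\mathbb P_l(\tilde l=l)\le\frac1H\sum_lH^{1/4}\,\mathbb P_0(\tilde l=l)^{1/2}\le H^{-1/4}.$$
The functions are at mutual distance $\gtrsim N^{-s_i}$. Hence
$$\mathcal R^*\gtrsim(\epsilon^2L)^{r_i},\qquad i=1,2,\quad p\le2.\tag{16}$$

### 5.2 Dense Sums of Waves

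Among the points $\xi\in\mathbb Z^d$ with $N\le\xi_d\le2N$ and $v(\xi)\in I$, select the following two sets. In each case $m$ is the cardinality, and $w\lesssim w_*$ on the set.

| Set | Condition | $m$ | $w_*$ |
|---|---|---|---|
| $\Xi_0$ | $\lvert\xi_1\rvert\le N$ | $\asymp N^d$ | $N^{-2\alpha}$ |
| $\Xi_1$ | $\lvert h(\xi)\rvert\le1$ | $\asymp N^{d-1}$ | $N^{-2\alpha-2\beta}$ |

Let $\chi\ge0$ be smooth, equal to one on $[0,1]^d$, and supported in $[-1,2]^d$. Put $e_\xi(x)=\chi(x)e^{2\pi i\xi\cdot x}$. For either set $\Xi$, Cauchy–Schwarz, (3) and the rapid decay of $\hat\chi$ give
$$\int w\Big(\sum_\Xi|c_\xi||\hat e_\xi|\Big)^2\lesssim w_*\sum|c_\xi|^2,\qquad\Big\|\sum_\Xi c_\xi e_\xi\Big\|_2^2\lesssim\sum|c_\xi|^2.\tag{17}$$

Let $p<\infty$. Choose the smallest $N$ with $N^{-2\sigma}w_*/m\le\epsilon^2$. Consider the random object
$$f=\sum_\Xi\pm\,t\operatorname{Re}e_\xi,\qquad t=cN^{-\sigma}m^{-1/2},\quad c\le1,$$
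with independent fair signs. Changing one sign moves $Kf$ by $O(\epsilon)$. So each coefficient has Bayes risk at least $c_1t^2$, even if the others are revealed. The constant $c_1>0$ does not depend on $c$.

By (14) with $a=\max(p,2)$ and Khintchine's inequality, $E\|f\|_B\lesssim c$. Choose $c$ so that $\mathbb P(f\notin\mathcal F)\le c_1/8$.

An estimator of $f$ yields estimates of the coefficients through its cosine coefficients on $[0,1]^d$. Clip these to $[-t,t]$. Their total squared error is at most $2\|\tilde f-f\|^2_{L^2(Q)}$, and also at most $4mt^2$. Therefore
$$2\mathcal R^*\ge c_1mt^2-4mt^2\cdot c_1/8\gtrsim N^{-2\sigma}.$$
The two sets give the exponents $\sigma/(\sigma+\alpha+d/2)$ and $\sigma/(\sigma+\alpha+\beta+(d-1)/2)$. The smaller is $r_3$, so
$$\mathcal R^*\gtrsim\epsilon^{2r_3},\qquad p<\infty.\tag{18}$$

For $p=\infty$, use the embedding $B^{\sigma+d/a}_{a,q}\subset B^\sigma_{\infty,q}$ and let $a\to\infty$. This gives $\mathcal R^*\ge\epsilon^{2r_3+o(1)}$. When $p\ge2$, $r_3$ is strictly the smallest exponent. We have thus proved all the lower bounds in (a)–(c).

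## 6 Plank Shrinkage

### 6.1 Size of the Noise

Write $Z=X_j-F_j$.

**Lemma 5.** *For every $B>0$, if $A$ is large enough then $\mathbb P(\|Z\|_*>t_j)\lesssim N^{-B}$.*

*Proof.* Put $\epsilon_R=\epsilon N^\alpha R^\beta$ and let $S\subset S_R$. By (4) and (11),
$$E|\langle P_SZ,g\rangle|^2\lesssim\epsilon_R^2\|P_Sg\|_2^2,\qquad E|P_SZ(x)|^2\lesssim\epsilon_R^2|S|,\qquad E\|P_SZ\|_2^2\lesssim\epsilon_R^2N^d|S|.\tag{19}$$
The last two bounds and the formula for Gaussian moments give, uniformly in $a\ge2$,
$$(E\|P_SZ\|_a^a)^{1/a}\lesssim\sqrt a\,N^{d/a}\epsilon_R|S|^{1/2}.\tag{20}$$

For a sector $S$, take $a=j+1$. On $\mathcal E$ we have $\|g\|_\infty\lesssim\|g\|_a$, uniformly in $a$. By Markov's inequality, $R^{d/4}\|P_SZ\|_\infty$ exceeds $A\epsilon_R\sqrt j$ with probability at most $(C/A)^{j+1}$. There are $O(N^d)$ sectors.

For $\|P_RZ\|_{(k)}$, take $a=2+\log(N^d/k)$. By Hölder's inequality and (20), its mean is at most a constant times
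$$\epsilon_R\big((k/R)\log(eN^d/k)\big)^{1/2}.$$
It is a supremum of Gaussian variables, and by (19) their variances are $\lesssim\epsilon_R^2\min(1,k/R)$. Moreover
$$j\min(1,k/R)\lesssim(k/R)\log(eN^d/k).$$
Indeed, the logarithm is $\gtrsim j$ if $k\le N^2$, and $k/R\ge N$ otherwise. Gaussian concentration and a union bound over the $O(j^2)$ pairs $(R,k)$ complete the proof. ∎

### 6.2 An Oracle Inequality

**Lemma 6.** $\ E\|f^\star-f\|_2^2\lesssim\epsilon^2+\sum_{j\ge1}J(F_j)^2$.

*Proof.* Suppose $\|Z\|_*\le t_j$. Then $F_j$ is feasible and $\|F_j^\star-F_j\|_*\le2t_j$. Let $k$ be the larger of the two indices that attain $J(F_j^\star)$ and $J(F_j)$. By (12), (13) and monotonicity in $k$,
$$\tfrac12\|F_j^\star-F_j\|_2\le2t_jV_j(k)+T_k(F_j^\star)+T_k(F_j)\le4J(F_j)+2\epsilon2^{-j}.$$

In all cases, (13) with $k=N^d$ gives $\|F_j^\star-F_j\|_2\le2t_jV_j(N^d)+\|Z\|_2$. By (19) and (21) below, the fourth moment of this bound is $\lesssim\epsilon^4N^{C'}$, where $C'$ depends only on $d,\alpha,\beta$. Use Cauchy–Schwarz and Lemma 5 with $B=C'+2$. The exceptional event then contributes $O(\epsilon^2/N)$.

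Level $0$ contributes $O(\epsilon^2)$ by (4). The errors at different levels have boundedly overlapping spectra, so their squared norms may be added. ∎

### 6.3 The Stability Modulus

Put $\gamma=d/2+(\beta-1/2)_+$. Let $\Psi_\eta$ be the least concave function on $[0,d]$ whose graph lies on or above the three points
$$(0,0),\qquad(d/2,\beta),\qquad(d,\gamma+\eta).$$
They correspond to a spike, a plank and a dense sum.

**Lemma 7.** *For $1\le k=N^\kappa\le N^d$ and every $\eta>0$,*
$$V_j(k)\le\sqrt{k\log(eN^d/k)}\,\sum_RR^{\beta-1/2},\tag{21}$$
$$V_j(k)\le C_\eta\sqrt j\,N^{\Psi_\eta(\kappa)}.\tag{22}$$

*Proof.* We have $\|g\|_{(k)}\le\sum_R\|P_Rg\|_{(k)}$. This gives (21), which implies (22) for $k=N^d$.

Let $k<N^d$ and $z=2kR^{-d/2}$, and let $\eta'$ be small. Theorem 1, applied to each of the finitely many pieces of $S_R$, gives
$$\|P_Rg\|_{(k)}\le\delta_R\|g\|_2+C\delta_R^{-d^2}(1+z)^{\eta'}z^{(d-1)/d}b_R(g)$$
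for any $\delta_R\in(0,1)$. For $R=1$ this is immediate from $\|P_1g\|_{(k)}\le z^{1/2}b_1(g)$.

First consider the shells with $R>C_0k^{2/d}$. Take $\delta_R=z^{1/(4d^2)}$ and use $b_R(g)\lesssim\|g\|_2$. The bound becomes $O(z^{1/(4d^2)})\|g\|_2$. If $C_0$ is large, these shells contribute at most $\frac14\|g\|_2$ in total.

There remain $O(\log2k)$ shells, with $R\lesssim R_1:=\min(k^{2/d},N)$ and $z\gtrsim1$. For any choice with $\sum\delta_R\le1/4$ over these shells,
$$V_j(k)\lesssim\sqrt j\sum_{R\lesssim R_1}\min\Big\{R^{\beta-1/2}k^{1/2},\ \delta_R^{-d^2}R^\beta\big(kR^{-d/2}\big)^{(d-1)/d+\eta'}\Big\}.$$

*Case $\beta\le(d-1)/2$.* Take $\delta_R=c/\log2k$. Use the first entry for $R\le k^{1/d}$; it is at most $k^{\gamma/d}$. Use the second entry for larger $R$; it decreases in $R$ and is at most $\delta_R^{-d^2}k^{\gamma/d+\eta'}$. So $V_j(k)\lesssim\sqrt j\,k^{(\gamma+\eta)/d}$. By concavity, $\kappa(\gamma+\eta)/d\le\Psi_\eta(\kappa)$.

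*Case $\beta>(d-1)/2$.* Take $\delta_R=c(R/R_1)^{\eta'}$. For small $\eta'$, the second entries increase geometrically in $R$. Hence
$$V_j(k)\lesssim\sqrt j\,R_1^\beta\big(kR_1^{-d/2}\big)^{(d-1)/d+\eta'} .$$
The exponent of $N$ here is the broken line through $(0,0)$, $(d/2,\beta)$ and $(d,\gamma+d\eta'/2)$. It lies below $\Psi_\eta$ if $d\eta'/2\le\eta$. ∎

### 6.4 Summing over Levels

**Lemma 8.** *Take finitely many pairs $s_i>0$, $a_i\ge0$. Put $\omega_i=s_i/(s_i+a_i)$ and $\omega_*=\min\omega_i$. Suppose that, for all $\omega$ near $\omega_*$ and all $j\le C_1L$,*
$$0\le x_j\lesssim\delta^\omega\max_i2^{j(s_i+a_i)(\omega-\omega_i)} .$$
*Then $\sum_{j\le C_1L}x_j^2\lesssim L\delta^{2\omega_*}$. If only one $i$ attains the minimum, the factor $L$ may be dropped.*

*Proof.* For the first claim take $\omega=\omega_*$. For the second take $\omega=\omega_*\pm c$ with $c$ small. The maximum is then attained at the minimizing $i$, so
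$$x_j\lesssim\delta^{\omega_*}\min_\pm\big(\delta2^{j(s_i+a_i)}\big)^{\pm c}.$$
The squares form a two-sided geometric series. ∎

If $p>2$, compact support makes $\mathcal F$ bounded in $B^\sigma_{2,\infty}$. So we may assume $p\le2$. Then $\|F_j\|_p\lesssim N^{-s}$.

Removing the set where $|F_j|>\|F_j\|_pk^{-1/p}$ shows that $T_k(F_j)\lesssim N^{-s}k^{-\nu}$. Nikolskii's inequality gives $T_0(F_j)=\|F_j\|_2\lesssim N^{-s}$. In particular, for large $C_1$ the levels $j>C_1L$ contribute $O(\epsilon^2)$ in Lemma 6.

Let $\bar V\ge V_j$ satisfy $\bar V(2k)\lesssim\bar V(k)$. For every $\omega\in[0,1]$,
$$J(F_j)\lesssim\max_{k\ge1}\min\{N^{-s}k^{-\nu},\ \epsilon N^\alpha\bar V(k)\}\le\max_{k\ge1}(N^{-s}k^{-\nu})^{1-\omega}(\epsilon N^\alpha\bar V(k))^\omega.\tag{23}$$
To see the first inequality, take the largest $k$ at which the second entry is at most the first. Evaluate the expression defining $J$ at $\min(2k,N^d)$, or at $0$ if there is no such $k$.

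Take $\bar V$ from (22). The exponent of $N$ in (23) is affine in $(\kappa,\Psi_\eta(\kappa))$, so it is at most its largest value at the three defining points. Thus Lemma 8 applies with $\delta=\epsilon\sqrt L$ and the pairs
$$(s,\alpha),\qquad\Big(\frac{s+\sigma}2,\alpha+\beta\Big),\qquad(\sigma,\bar\alpha+d/2+\eta).$$
Letting $\eta\to0$ gives the upper bound in (a). Under the hypothesis of (b), the first or second pair is the unique minimizer for small $\eta$. Neither pair involves $\eta$, so we obtain $\mathcal R^P\lesssim(\epsilon^2L)^r$.

For (c), since $\beta\ne1/2$, the bound (21) allows
$$\bar V(k)=C_\eta N^{(\beta-1/2)_+}k^{1/2}(N^d/k)^{\eta/d}.$$
Lemma 8 applies with $\delta=\epsilon$ and the pairs $(s,\bar\alpha+\eta)$ and $(\sigma,\bar\alpha+d/2)$. As $r_3<r_W$, the second pair is the unique minimizer for small $\eta$. Hence $\mathcal R^P\lesssim\epsilon^{2r_3}$. Parts (a)–(c) are proved.

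## 7 Wavelet Shrinkage

We prove (d), whose hypothesis forces $p<2$. Take a wavelet $\psi_\lambda$ of scale $1/N$ supported in $[0,1]^d$, with mother $\psi$. Let $\gamma_\lambda$ be the representer of any unbiased linear statistic $y_\lambda$.

The zero set of $\hat\psi$ is a countable union of hyperplanes, so it contains no open piece of $\Gamma$. Consequently, for large $N$,
$$S:=\sum_{\xi\in\Xi_1}|\hat\psi_\lambda(\xi)|^2\asymp N^{-d}\sum_{\xi\in\Xi_1}|\hat\psi(\xi/N)|^2\gtrsim N^{-1}.$$
Apply unbiasedness to $f=\sum_{\Xi_1}\hat\psi_\lambda(\xi)e_\xi$. By (17),
$$S=\int f\psi_\lambda\le\|\gamma_\lambda\|\,\|Kf\|\lesssim\|\gamma_\lambda\|N^{-\alpha-\beta}S^{1/2}.$$
Thus $\|\gamma_\lambda\|\gtrsim N^{\alpha+\beta-1/2}=N^{\bar\alpha}$.

By (14), the two objects $\pm cN^{-s}\psi_\lambda$ lie in $\mathcal F$ for small $c$. Under them, $y_\lambda$ is normal with mean of order $\pm N^{-s}$ and standard deviation $\gtrsim\epsilon N^{\bar\alpha}$. Choose $N^{s+\bar\alpha}\asymp1/\epsilon$. Every function of $y_\lambda$ then has risk $\gtrsim N^{-2s}\asymp\epsilon^{2r_W}$ at one of the two objects. This proves (d).

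The same calculation rules out a WVD in these bases when $\beta>1/2$. A WVD would keep $\|\gamma_\lambda\|\,\|K\psi_\lambda\|$ bounded. But $\|K\psi_\lambda\|\gtrsim N^{-\alpha}$ by Lemma 1, so this product is $\gtrsim N^{\beta-1/2}$.

## 8 Minimax Linear Risk

### 8.1 Upper Bound

Strichartz's restriction theorem for the cone [22], integrated across the shell, states that $\|P_RF\|_2\lesssim R^{-1/2}\|F\|_{2d/(d+2)}$. Interpolate with the $L^2$ bound if $p$ is larger than $2d/(d+2)$, and use Nikolskii's inequality if it is smaller. This gives
$$\|P_RF_j\|_2\lesssim N^{-s}R^{-\mu}.$$

Estimate $P_RF_j$ by $0$ or by $P_RX_j$, whichever has the smaller risk bound. By (19), level $j$ costs at most a constant times
$$x_j^2=\sum_R\min\{N^{-2s}R^{-2\mu},\ \epsilon^2N^{2\alpha+d}R^{2\beta-1}\}.$$
Levels beyond $C_1L$ are again negligible. Bound each minimum by a weighted geometric mean, as in (23). Its logarithm is affine in $\log R$. The endpoints $R=1$ and $R=N$ correspond to the pairs
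$$(s,\alpha+d/2),\qquad(s+\mu,\alpha+\beta+(d-1)/2).$$

With weight $\omega=r'$, each term is at most $\epsilon^{2r'}$. So $\mathcal R^L\lesssim L^2\epsilon^{2r'}$. If the two fractions in (e) differ, the sum over $R$ is geometric for $\omega$ near $r'$. Lemma 8 then gives $\mathcal R^L\lesssim\epsilon^{2r'}$.

### 8.2 Lower Bound

Let $\tilde f=\mathcal AY$ be linear, with maximum risk $\mathcal R$. Then
$$\epsilon^2\|\mathcal A\|_{HS}^2\le\mathcal R,\qquad\|f-\mathcal AKf\|^2\lesssim\mathcal R\|f\|_B^2 .$$
Attach to each $\xi\in\Xi$ a function $\phi^\xi$ from Section 5.1, in one of two ways.

- For $\Xi=\Xi_0$ or $\Xi_1$, use the spike. Put $n=1$ and $a=N^{-d/2}$.
- For $\Xi=\Xi_1$, use the plank $\phi_\theta$ with $v(\xi)\in\theta$. Put $n=N^{(d-2)/2}$ and $a=N^{-d/4}$.

In each case at most $n$ distinct functions occur, and $|\hat\phi^\xi|\lesssim a$ everywhere. Since $\phi_0$ has small support, also $|\hat\phi^\xi|\gtrsim a$ on the unit ball about $\xi$. Therefore
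$$g_\xi=\phi^\xi*e_\xi=\int e_\xi(y)\,\phi^\xi(\cdot-y)\,dy$$
is supported in $Q$ and satisfies $\|g_\xi\|_2\gtrsim a$.

The second bound in (17) is a Bessel inequality for the $e_\xi$. Apply it to $y\mapsto(\mathrm{Id}-\mathcal AK)\phi^\xi(\cdot-y)$, once for each of the $n$ functions. This gives
$$\sum_\xi\|g_\xi-\mathcal AKg_\xi\|^2\lesssim n\,\mathcal R\max_\xi\|\phi^\xi\|_B^2 .$$
By the first bound in (17), the map $(c_\xi)\mapsto K\sum c_\xi g_\xi$ has squared norm $\lesssim a^2w_*$. Hence
$$\sum_\xi\|\mathcal AKg_\xi\|^2\lesssim a^2w_*\mathcal R/\epsilon^2 .$$
Since $\sum\|g_\xi\|^2\gtrsim ma^2$, we conclude that
$$\mathcal R\gtrsim\min\Big\{\frac{ma^2}{n\max_\xi\|\phi^\xi\|_B^2},\ \frac{\epsilon^2m}{w_*}\Big\}.$$

Now use (15). The set $\Xi_0$ gives $\min\{N^{-2s},\epsilon^2N^{2\alpha+d}\}$. For $\Xi_1$ the second entry is of order $\epsilon^2N^{2\alpha+2\beta+d-1}$. The first entry is $\gtrsim N^{-2s-1}$ for spikes and $\gtrsim N^{-2s-d\nu}$ for planks, and the larger of these is $N^{-2s-2\mu}$. Optimizing over $N$ gives $\mathcal R^L\gtrsim\epsilon^{2r'}$.

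### 8.3 Suboptimality when $p<2$

Here $s<\sigma$ and $s+\mu\le(s+\sigma)/2<\sigma$. So the first fraction in (e) is less than $r_1$, and the second is less than $r_2$. The first is less than $r_3$ if $\beta\le1/2$, and the second is less than $r_3$ otherwise. Thus $r'<r$, and the proof of Theorem 2 is complete. ∎

## 9 Discussion

### 9.1 The Role of Curvature

The rate cannot be read off from the measure of the set where the symbol is small. Replace $\Gamma$ in (2) by the hyperplane $\xi_1=0$, which leaves the order of that measure unchanged. The function $N^{(d-1)/2}\phi(x_1,Nx',Nx_d)$ has Besov norm $O(N^{s+\nu})$ for $p\le2$, and its image has norm $O(N^{-\alpha-\beta})$. The argument of Section 5.1 then bounds the minimax exponent by $(s+\nu)/(s+\nu+\alpha+\beta)$. In the dipole example of Section 4.3 this is $3/7$, whereas the cone gives $7/15$.

For $d=3$, a version of Theorem 1 with a loss $R^\eta$ can also be derived from the wave envelope estimate of Guth, Wang and Zhang [15, Theorem 1.3]. That estimate suggested the form of Theorem 1.

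### 9.2 Limitations

Outside cases (b) and (c) we determine the exponent of the minimax risk but not its exact order. In the lower part of the dense zone, the gap comes from the factor $\Lambda^\eta$ in (6).

We treat only quadratic cones of Lorentz signature, and operators that obey the Fourier-side condition (2). Theorem 2 therefore extends the rates of [8] to a new class of operators; it does not include every operator with an abstract WVD. Finally, $f^\star$ is defined by a nonconvex minimization, and we make no claim about computing it efficiently.
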